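# The achievable range of dwell-times in event-triggered control of SISO plants by strictly proper LTI controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The co-design method of Abdelrahim, Postoyan, Daafouz and Nešić returns an output feedback law and a bound below which every dwell-time is stabilizing. We ask how large such a bound can be made by any method. We consider single-input single-output plants and strictly proper linear time-invariant controllers of arbitrary order, which communicate synchronously through zero-order holds. Stability is required for each constant dwell-time in the range and all sufficiently small triggering thresholds, zero included. We prove that the range can be made arbitrarily long if and only if the plant has no nonzero pole in the closed right half-plane. Such a pole $\lambda$ limits the range to $c_n/|\lambda|$, where $c_n$ is a non-explicit constant that depends only on the plant order. On the example of the original paper, the optimum over plant-order controllers lies between 13 and 43 times the published value.

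## I. Introduction

In event-triggered control, data are transmitted when an error crosses a threshold. With output feedback, a waiting time $T$ is often enforced after each transmission, and hardware constraints make a large $T$ desirable. Abdelrahim, Postoyan, Daafouz and Nešić [1] design the controller and the triggering rule together, using linear matrix inequalities (LMIs). They obtain stability for every $T$ below the sampling bound $\mathcal T(\gamma,L)$ of [2], and then optimize the controller to enlarge that bound. The method was extended to disturbances and separate channels in [3], and a less conservative analysis for linear systems was given in [4].

These results are sufficient conditions. They leave open whether a better stability test, combined with a controller of very high order, could provide any desired range of dwell-times.

Known results point in both directions. Nonreal unstable poles give a limit through pathological sampling [5], but real poles do not. With generalized samplers and holds, any bounded sampling pattern can be accommodated [6]. The closest result we know concerns delays. Middleton and Miller [7] proved that the delay margin achievable by linear time-invariant (LTI) control is finite exactly when the plant has a nonzero closed right half-plane pole; see also [8]. In their problem, a fixed controller faces a family of plants. Here a change of period also changes the discretized controller, so their argument does not carry over.

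We prove the analogous dichotomy for the architecture of [1], with single-input single-output (SISO) plants and strictly proper LTI controllers. To our knowledge, it is the first limit on the range of constant periods that covers real unstable poles and is independent of the controller order. It assumes neither a common Lyapunov function nor robustness to varying intervals.

Reading simultaneous stabilization as a problem about omitted values of analytic functions is a known idea [9]. Our additional observation is that the return differences at the periods $h$ and $2h$ satisfy a linear relation whose coefficients do not involve the controller. A theorem of Cartan [10] then gives compactness over controllers of all orders.

Section II recalls the analytic tools and Section III states the problem. The main results are in Section IV. Section V examines related optimization problems, Section VI treats the example of [1], and Section VII concludes. The Appendix contains the proofs.

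## II. Preliminaries

We write $\mathbb D$ for the open unit disc and $\mathbb I$ for the identity matrix. A matrix is *Schur* if its eigenvalues lie in $\mathbb D$. Hybrid solutions are understood as in [11]. Convergence and boundedness of sequences of functions are always locally uniform.

We use Hurwitz's theorem and Montel's theorem: a sequence of meromorphic functions that omit $0,1,\infty$ has a subsequence converging in the spherical metric. We also use the four-function case of a theorem of Cartan [10], restated in [12].

**Cartan's theorem.** *Consider a sequence of quadruples $(f_1,\dots,f_4)$ of zero-free holomorphic functions on a bounded plane domain, with $f_1+f_2+f_3+f_4=0$. Along a subsequence, one of the following holds.*

*(a) For some $k$, all the ratios $f_l/f_k$ are bounded.*

*(b) The indices split into two pairs, and the ratio within each pair tends to $-1$.* □

The theorem is usually stated on $\mathbb D$. The version above follows by lifting to the universal cover.

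## III. Problem statement

Consider a plant $P$ and a controller $K$ with real matrices,

$$
\dot x_p=A_px_p+B_p\hat u,\quad y=C_px_p,\qquad
\dot x_c=A_cx_c+B_c\hat y,\quad u=C_cx_c. \tag{1}
$$

Throughout, $u$ and $y$ are scalar and the plant is minimal of order $n$. The controller order $n_c$ is arbitrary, whereas [1] takes $n_c=n$. We take $(C_c,A_c)$ observable, since unobservable controller states affect neither the plant nor the transmissions.

The signals $\hat y,\hat u$ hold the last transmitted values and are updated together. Put $x=(x_p,x_c)$, $e=(\hat y-y,\hat u-u)$ and

$$
A=\operatorname{diag}(A_p,A_c),\quad G=-\operatorname{diag}(C_p,C_c),\quad
\mathcal B_1=\begin{pmatrix}0&B_p\\B_c&0\end{pmatrix},\quad \mathcal A_1=A-\mathcal B_1G .
$$

The closed loop of [1] is

$$
\begin{aligned}
&\dot x=\mathcal A_1x+\mathcal B_1e,\quad \dot e=G\dot x,\quad \dot\tau=1 &&\text{on } C,\\
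&x^+=x,\quad e^+=0,\quad \tau^+=0 &&\text{on } D,
\end{aligned}\tag{2}
$$

where

$$
\begin{aligned}
C&=\{|e|\le\sigma|y|\ \text{ or }\ \tau\in[0,T]\},\\
D&=\{|e|=\sigma|y|,\ \tau\ge T\}\cup\{|e|\ge\sigma|y|,\ \tau=T\}.
\end{aligned}
$$

The threshold $\sigma$ equals $\sqrt{\varepsilon_1}/\gamma$ in the notation of [1]. We call (2) *stable* if maximal solutions are complete and $|x(t,j)|\le\chi(|(x,e)(0,0)|,t+j)$ for some $\chi\in\mathcal{KL}$.

A dwell-time $T>0$ is *admissible* if there is $\bar\sigma>0$ such that (2) is stable for all $\sigma\in[0,\bar\sigma]$. Between two transmissions separated by $h$, the state $x$ is multiplied by

$$
\Phi(h)=\begin{pmatrix}e^{A_ph}&\int_0^he^{A_ps}ds\,B_pC_c\\[2pt] \int_0^he^{A_cs}ds\,B_cC_p&e^{A_ch}\end{pmatrix}.
$$

**Lemma 1.** *The dwell-time $T$ is admissible if and only if $\Phi(T)$ is Schur.* □

Define the *dwell-time margin*

$$
\mathcal M(P,K)=\sup\{\bar T\ge0:\ \text{every } T\in(0,\bar T)\text{ is admissible}\}.
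$$

The LMIs of [1] imply inequality (13) there. By [2], that inequality gives stability under periodic sampling for every period below $\mathcal T(\gamma,L)$. Hence

$$
\mathcal T(\gamma,L)\le\mathcal M(P,K).
$$

The same holds for any valid bound on the allowable sampling intervals of (1), constant or varying, that imposes no minimum interval. Our objective is to determine when $\sup_K\mathcal M(P,K)$ is finite.

## IV. Main results

**Theorem 1.** *For every $n$ there is $c_n<\infty$ with the following property. Let $P$ be a SISO plant of order $n$, and let $K$ be a controller of the form (1), of any order. If $\lambda\ne0$ is an eigenvalue of $A_p$ or $A_c$ with $\operatorname{Re}\lambda\ge0$, then*

$$
\mathcal M(P,K)\le \frac{c_n}{|\lambda|}. \qquad\square
$$

The constant does not depend on the gain, the zeros or the remaining poles of the plant. The controller may be unstable and may have arbitrarily fast modes. The proof is by compactness and gives no numerical value for $c_n$.

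No other pole creates a limit.

**Theorem 2.** *For a SISO plant and controllers of the form (1), $\sup_K\mathcal M(P,K)=\infty$ if and only if every pole of $P$ is zero or has negative real part.* □

Theorem 1 depends on a specific feature of the architecture of [1]: a measurement affects the actuator only at the following transmission. Suppose instead that the fresh sample were applied at once, with $\hat u=-k\hat y$, $k>1$ and $P(s)=1/(s-1)$. The sampled multiplier would be $1-(k-1)(e^h-1)$. It lies in $\mathbb D$ for all $0<h<\ln\frac{k+1}{k-1}$, and this range grows without bound as $k\downarrow1$.

## V. Related optimization problems

### A. Controllers of a given order

When the controller order is fixed, explicit bounds are elementary. Item (i) below is the classical pathological sampling obstruction [5].

**Proposition 1.** *Let $\lambda$ be an eigenvalue of $A$ with $\operatorname{Re}\lambda\ge0$.*

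*(i) If $\lambda$ is not real, then $\mathcal M(P,K)\le\pi/|\operatorname{Im}\lambda|$.*

*(ii) If $\lambda>0$, then $\mathcal M(P,K)\le\frac2\lambda\ln(2n+2n_c-1)$.*

*(iii) If $n=1$ and $A_p=p>0$, the supremum of $\mathcal M(P,K)$ over first-order controllers is $(\ln2)/p$.* □

Item (ii) leaves room for a margin that grows like $\ln n_c$. Theorem 1 excludes this growth.

### B. A single prescribed dwell-time

The limit disappears if the design has to work for only one value of $T$.

**Proposition 2.** *Let $T>0$, and suppose that no two distinct poles of $P$ differ by an integer multiple of $2\pi i/T$. Then $T$ is admissible for some controller of order $2n$.* □

Going beyond the bound of Theorem 1 within (1) is therefore possible, but the resulting controller must fail for some shorter dwell-time.

## VI. Illustrative example

The example in [1], taken from [13], is

$$
P(s)=\frac{4s-1}{(s-1)(s-2)}.
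$$

The optimized dwell-time reported in [1] is $0.0114$, with $\sigma\approx4.4\times10^{-6}$.

**Proposition 3.** *For this plant, the controller $K(s)=-100/(s+100)$ satisfies $\mathcal M(P,K)\ge0.15$. Every controller of order at most two satisfies $\mathcal M(P,K)\le\ln1.63<0.489$.* □

| Requirement | Controllers | Result |
|---|---|---|
| LMIs of [1] | order 2 | $0.0114$ reported |
| All dwell-times in a range | order at most 2 | optimum in $[0.15,\,0.489]$ |
| All dwell-times in a range | any order | optimum finite |
| One prescribed dwell-time | order 4 | any $T>0$ |

With controllers of at most the plant order, the published value can thus be multiplied by 13 but not by 43. The value $0.15$ concerns admissibility as defined in Section III. We do not quantify the corresponding threshold, and we do not claim stability under arbitrarily varying intervals.

## VII. Conclusion

For SISO plants in the architecture of [1], a nonzero closed right half-plane pole limits the range of admissible dwell-times, whatever the controller order or the method of analysis. Without such a pole there is no limit. An explicit value of $c_n$, its dependence on $n$, and the multivariable case remain open.

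## Appendix

**Proof of Lemma 1.** For $\sigma=0$, the trajectories sampled with period $T$ are solutions of (2). This proves necessity.

Suppose that $\Phi(T)$ is Schur. Since $\Phi(T)-\mathbb I=\int_0^Te^{As}ds\,\mathcal A_1$, the matrix $\mathcal A_1$ is invertible. Choose a norm and $\delta>0$ such that $\|\Phi(h)\|\le\varrho<1$ on $[T,T+\delta]$.

Along flows, $\ddot x=A\dot x$ and $\dot e=G\dot x$. If $e$ vanishes on an interval, observability of $(G,A)$ gives $\dot x=0$, and hence $x=0$. By compactness and homogeneity, there is $\bar\sigma>0$ such that $\max|e|>\bar\sigma\max|y|$ on every nonzero flow segment of length $\delta$.

Let $\sigma\le\bar\sigma$. As long as $(x,e)\neq0$, the first jump occurs within time $T+\delta$, and later jumps are separated by times in $[T,T+\delta]$. This gives exponential decay in $t+j$. Maximal solutions are complete because flow is possible from $C\setminus D$, jumps land in $C$, and the flow is linear. □

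**Proof of Proposition 1.** (i) Suppose that $\lambda$ is an eigenvalue of $A_p$; the other case is symmetric. At $h=\pi/|\operatorname{Im}\lambda|$ we have $e^{\lambda h}=e^{\bar\lambda h}$. The corresponding eigenspace of $e^{A_ph}$ has dimension at least two, so it contains $v\ne0$ with $C_pv=0$. Then $(v,0)$ is an eigenvector of $\Phi(h)$ whose eigenvalue has modulus at least one.

(ii) Let $0<h<\mathcal M(P,K)/2$. By (i), $\operatorname{Re}e^{\mu h}\ge0$ for each eigenvalue $\mu$ of $A$ with $\operatorname{Re}\mu\ge0$. For the other eigenvalues, $\operatorname{Re}e^{\mu h}\ge-1$. Thus

$$
n+n_c>\operatorname{tr}\Phi(h)=\operatorname{tr}e^{Ah}\ge e^{\lambda h}-(n+n_c-1).
$$

(iii) Rescale so that $P(s)=1/(s-1)$. The condition $\operatorname{tr}\Phi(h)<2$ forces $h<\ln2$. Conversely, take $K(s)=-kN/(s+N)$ with $k>1$ and $N>0$. Put

$$
g=e^h-1,\qquad \theta=e^{-Nh},\qquad \nu=g/(1-\theta). \tag{3}
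$$

The function $\nu$ increases with $h$, because $g/h$ increases and $(1-\theta)/h$ decreases. The trace and determinant of $\Phi(h)$ are positive, and

$$
\det(\mathbb I-\Phi)=(k-1)g(1-\theta),\qquad 1-\det\Phi=(1-\theta)\bigl(1-\nu-(k-1)g\bigr).
$$

Given $\bar T<\ln2$, both expressions are positive on $(0,\bar T]$ when $N$ is large and $k$ is close to one. Then $\Phi(h)$ is Schur on that interval. □

**Proof of Theorem 1.** Let $\alpha$ be the largest real part of an eigenvalue of $A$. By Proposition 1(i), it suffices to bound $\alpha\mathcal M$ when $\alpha>0$. Suppose that no bound exists. After rescaling time, there is a sequence of plants of order $n$ and controllers with

$$
\alpha=1,\qquad \mathcal M\to\infty .
$$

We suppress the sequence index and pass to subsequences freely, including diagonal ones. All periods below are fixed positive integers. Assertions about a given period and compact set are understood to hold for sufficiently late terms.

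Steps 1 and 2 extract a limit of the sampled controllers. Step 3 shows that this limit cannot work for all periods.

*Step 0: Generating functions.* Let $a(t)$ and $b(t)$ be the step responses of $P$ and $K$, so that $a(0)=b(0)=0$. Define the rational functions

$$
a_h(w)=\sum_{k\ge1}a(kh)w^k,\qquad b_h(w)=\sum_{k\ge1}b(kh)w^k .
$$

In the delay variable $w$, the sampled transfer functions are $(1-w)a_h$ and $(1-w)b_h$. A Schur complement gives

$$
F_h(w):=1-(1-w)^2a_h(w)b_h(w)=\frac{\det(\mathbb I-w\Phi(h))}{\det(\mathbb I-we^{Ah})}. \tag{4}
$$

Multiplying the period by an integer $l$ amounts to averaging over roots of unity:

$$
b_{lh}(w^l)=\frac1l\sum_{\omega^l=1}b_h(\omega w), \tag{5}
$$

and likewise for $a$. With $q_l(w)=(1-w^l)^2a_{lh}(w^l)/l$, we therefore have

$$
F_{lh}(w^l)=1-q_l(w)\sum_{\omega^l=1}b_h(\omega w). \tag{6}
$$

Let $I_h$ be the slit $[e^{-h},1)$. We record two facts.

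**(F1)** Since $\Phi(h)$ is Schur, $F_h$ has no zeros in $\mathbb D$, and $F_h(0)=1$. Its poles in $\mathbb D$ are exactly the points $e^{-\lambda h}$, where $\lambda$ runs with multiplicity over the eigenvalues of $A$ with $\operatorname{Re}\lambda>0$. The poles of $a_h$ and $b_h$ in $\mathbb D$ are among these points. By Proposition 1(i), their arguments are at most $\pi h/\mathcal M$ in absolute value. They therefore leave every compact subset of $\mathbb D\setminus I_h$, and one of them tends to $e^{-h}$. Since $F_h$ has a pole, $a_h\not\equiv0$.

**(F2)** The function $a_h$ has a numerator of degree at most $n$ over the denominator $(1-w)\det(\mathbb I-we^{A_ph})$. This denominator has constant term one and bounded coefficients. The resulting recurrence gives

$$
|a(kh)|\le C_{k,h}\max_{k_0\le k'\le k_0+n}|a(k'h)|\qquad(k\ge k_0\ge0), \tag{7}
$$

with constants independent of the sequence index. If each Taylor coefficient of a scalar multiple of $a_h$ is bounded, we may assume that its numerator and denominator converge. We call this *rational convergence*. It implies convergence in $\mathbb D$ off a finite subset of $I_h$.

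Replacing $(a,b)$ by $(a/\kappa,\kappa b)$ changes no $F_h$. To *normalize* a period $h$, choose $d\in\{1,\dots,n\}$ maximizing $|a(dh)|$, with $d$ constant along a subsequence. This maximum is nonzero by (F1) and (7). Rescale so that $a(dh)=1$. Then every $a(kh)$ is bounded, and every $a_{lh}$ converges rationally.

*Step 1: Compactness away from the slit.* Normalize the period $1$ and put $h=d$, so that $q_1(w)=w+O(w^2)$. Let $r=q_2/q_1$. This is a nonzero rational function of bounded degree with $r(0)=0$. It converges near the origin and off a finite set.

Since $q_2$ is even, eliminating $b_h$ from (6) for $l=1,2$ gives $f_1+f_2+f_3+f_4=0$, where

$$
\begin{aligned}
f_1&=r(w)F_h(w), & f_2&=r(-w)F_h(-w),\\
f_3&=-F_{2h}(w^2), & f_4&=1-r(w)-r(-w).
\end{aligned}
$$

Their values at the origin are $0,0,-1,1$.

We may assume that the zeros and poles of $r$ and $f_4$ converge on the sphere. Let $Z=-Z$ be a finite set containing their finite limits and the points excluded from the convergence of $r$. Fix a circle $\Gamma$ centred at $0$, of radius less than $e^{-h}$ and disjoint from $Z$. Take it small enough that $r$ and $1/f_4$ are holomorphic on and inside it.

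Let $\Omega\supset\Gamma$ be a relatively compact subdomain of the connected set $\mathbb D\setminus(I_h\cup -I_h\cup Z)$. The four functions are holomorphic and zero-free on $\Omega$, so Cartan's theorem applies. We claim that $f_3/f_4$ is bounded in both alternatives.

In alternative (b), the ratios $f_1/f_4$ and $f_2/f_4$ have mean zero on $\Gamma$, so neither tends to $-1$. Hence $f_3/f_4\to-1$.

In alternative (a), $f_4/f_k$ has a limit, which is either zero-free or identically zero. It is not zero for $k=4$. It is not zero for $k=3$, since $f_4/f_3$ has mean $-1$ on $\Gamma$. If it were zero for $k=1$ or $2$, multiplication by the bounded function $r(\pm w)$ would give $f_4(w)/F_h(\pm w)\to0$ on $\Gamma$. But that function has mean one. Hence the limit is zero-free, and $f_3/f_4=(f_3/f_k)/(f_4/f_k)$ is bounded.

Since $f_4$ is bounded, so is $f_3$. Exhaust the domain by such sets $\Omega$, and apply the maximum principle around the points of $Z$ off the slits. It follows that $F_{2h}$ is bounded on $\mathbb D\setminus I_{2h}$.

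Now normalize the period $2h$, with a new integer $d$. The limit of $a_{2h}$ is nonzero, so

$$
b_{2h}=\frac{1-F_{2h}}{(1-w)^2a_{2h}}
$$

is bounded on $\mathbb D\setminus I_{2h}$ off a finite set. By (F1) and the maximum principle, it is bounded at those points too. By (5), $b_{2dh}$ is bounded on $\mathbb D\setminus I_{2dh}$. Renaming $2dh$ as $h$, we have

$$
a(h)=1,\qquad \text{each } a(kh)\text{ is bounded},\qquad b_h\text{ converges on }\mathbb D\setminus I_h. \tag{8}
$$

*Step 2: Compactness across the slit.* Choose $m\in\{2,\dots,n+2\}$ maximizing $|a(mh)|$, with $m$ constant along a subsequence. Put $\delta=a(mh)$. We have $\delta\ne0$, since otherwise (7) would give $a_{2h}\equiv0$. We may assume that $\delta$ converges, possibly to zero. By (7), $a(kh)/\delta$ is bounded for each $k\ge2$.

Put $\xi=\delta b_h$, $U_1=\delta$ and $V_1=q_1$. For $l\in\{m,2m\}$, put

$$
V_l=q_l/\delta,\qquad U_l=1-V_l\sum_{\omega^l=1,\ \omega\ne1}\xi(\omega w).
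$$

By (6), the functions $g_l=U_l-V_l\xi$ are

$$
g_1=\delta F_h(w),\qquad g_m=F_{mh}(w^m),\qquad g_{2m}=F_{2mh}(w^{2m}).
$$

Let $W$ be $\mathbb D$ with the slits $\omega I_h$ removed, for $\omega^{2m}=1$ and $\omega\ne1$. This domain contains $0$ and $I_h$. By (8) and (F2), all $U_l,V_l$ converge on $W$ off a finite set that does not contain $0$, and their limits are meromorphic on $W$.

The determinants $\Delta_{k,l}=U_kV_l-U_lV_k$ satisfy

$$
\Delta_{1,m}=-w+O(w^2),\quad \Delta_{1,2m}=-w+O(w^2),\quad \Delta_{m,2m}=-\frac{w^m}{m}+O(w^{m+1}).
$$

None of their limits is therefore identically zero. Let $Z'$ be the discrete subset of $W$ formed by the zeros of these limits and the finite exceptional set.

On any compact subset of $W$, the three functions $g_l$ have no zeros and have the same poles, with the same multiplicities. Indeed, the denominator in (4) factors as

$$
\det(\mathbb I-w^le^{Alh})=\prod_{\omega^l=1}\det(\mathbb I-\omega we^{Ah}),
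$$

and by (F1) the factors with $\omega\ne1$ do not vanish there. Moreover,

$$
\Delta_{m,2m}\,g_1-\Delta_{1,2m}\,g_m+\Delta_{1,m}\,g_{2m}=0 .
$$

Consequently,

$$
\Theta=\frac{\Delta_{m,2m}\,g_1}{\Delta_{1,2m}\,g_m}
$$

omits $0,1,\infty$ on each compact subset of $W\setminus Z'$. By Montel's theorem, $\Theta$ converges spherically on $W\setminus Z'$. So does

$$
\frac{g_1}{g_m}=\frac{U_1-V_1\xi}{U_m-V_m\xi}.
$$

This is a Möbius transformation of $\xi$ whose coefficients converge and whose limiting determinant has no zeros on $W\setminus Z'$. Hence $\xi$ converges spherically there. Its limit is finite off $I_h$ by (8), so it is meromorphic on $W\setminus Z'$. Together with (8), this shows that $\xi$ converges to a finite limit off a countable subset of $I_h$ that is closed in $\mathbb D$.

Replace $(a,b)$ by $(a/\delta,\delta b)$ and rename $mh$ as $h$. By (5), there is a countable set $E\subset I_h$, closed in $\mathbb D$, such that

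$$
a_h\to a_*,\qquad b_h\to b_*\qquad\text{on }\mathbb D\setminus E .
$$

Here $a_*=w+O(w^2)$ is rational.

Fix $l\ge1$. By (4) and (5), $F_{lh}$ converges on the connected set $\mathbb D\setminus\{w^l:w\in E\}$. The limit equals one at the origin, so it is zero-free by Hurwitz's theorem. The functions $1/F_{lh}$ are holomorphic in $\mathbb D$ and converge uniformly on all but countably many circles centred at $0$. By the maximum principle and (F1),

$$
1/F_{lh}\to S_l\ \text{ on }\mathbb D,\qquad S_l\text{ is holomorphic},\qquad S_l(e^{-lh})=0. \tag{9}
$$

In particular, $b_*=(1-1/S_1)/((1-w)^2a_*)$ is meromorphic in all of $\mathbb D$. The poles of $a_*$ and $b_*$ in $\mathbb D$ lie on $I_h$.

*Step 3: The limit cannot exist.* Put $\rho=e^{-h}$. The functions $a_*(\rho z)$ and $b_*(\rho z)$ are meromorphic beyond the closed unit disc, and their only possible pole in that disc is $z=1$. Their $k$-th Taylor coefficients are therefore

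$$
\pi_a(k)+O(\vartheta^k),\qquad \pi_b(k)+O(\vartheta^k),
$$

where $\pi_a,\pi_b$ are polynomials and $0<\vartheta<1$.

Let $R_{a,l}(z)$ be the rational function with series $\sum_{k\ge1}\pi_a(kl)z^k$, and define $R_{b,l}$ in the same way. Their only possible pole is $z=1$, and they depend polynomially on $l$. By (4), (5) and analytic continuation,

$$
H_l(z):=\frac1{S_l(\rho^lz)}
=1-(1-\rho^lz)^2\bigl(R_{a,l}(z)+O(\vartheta^l)\bigr)\bigl(R_{b,l}(z)+O(\vartheta^l)\bigr)
$$

as $l\to\infty$, uniformly on compact subsets of $\mathbb C\setminus\{1\}$. By (9), $1/H_l$ is holomorphic on $|z|<\rho^{-l}$ and vanishes at $z=1$. In particular, $H_l$ has no zeros in that disc. There are three cases.

1. One of $\pi_a,\pi_b$ is zero. Then $H_l\to1$ on $|z|=2$. Cauchy's formula gives $(1/H_l)(1)\to1$, a contradiction.

2. Both are nonzero constants. Then $H_l\to1-cz^2/(1-z)^2$ with $c\ne0$. The map $z/(1-z)$ takes every finite value except $-1$, so it takes at least one of $\pm c^{-1/2}$. The limit therefore has a zero, contradicting Hurwitz's theorem.

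3. Both are nonzero, with degrees $d_a+d_b\ge1$. Then, on $\mathbb D$,
$$
l^{-d_a-d_b}H_l(z)\to c\Bigl(\sum_{k\ge1}k^{d_a}z^k\Bigr)\Bigl(\sum_{k\ge1}k^{d_b}z^k\Bigr),\qquad c\ne0 .
$$
This limit vanishes at the origin but not identically, again contradicting Hurwitz's theorem. □

**Proof of Theorem 2.** Necessity follows from Theorem 1. For sufficiency, write

$$
P(s)=\sum_{k=1}^{\ell}\beta_ks^{-k}+P_s(s),
$$

where $P_s$ has state $x_s$ and Hurwitz matrix $A_s$. If $\ell=0$, take $(A_c,B_c,C_c)=(-1,0,1)$.

Otherwise $\beta_\ell\ne0$. Let $(A_0,B_0,C_0)$ be an observable controller that stabilizes $\beta_\ell/s^\ell$ in continuous time, and use $(\epsilon A_0,\epsilon B_0,\epsilon^\ell C_0)$. Write the state of the $k$-th integrator of $\hat u$ as $\epsilon^{\ell-k}\eta_k$. Then

$$
\dot\eta_1=\epsilon^{1-\ell}\hat u,\qquad \dot\eta_{k+1}=\epsilon\eta_k,\qquad y=\beta_\ell\eta_\ell+O(\epsilon|\eta|)+O(|x_s|).
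$$

Fix $\bar T$. In the coordinates $\zeta=(\eta,x_c)$ and $x_s$, uniformly for $0<h\le\bar T$,

$$
\Phi(h)=\begin{pmatrix}\mathbb I+\epsilon hH+O(\epsilon^2h)&O(\epsilon h)\\O(\epsilon h)&e^{A_sh}\end{pmatrix}.
$$

Here $H$ is the Hurwitz closed-loop matrix of $\beta_\ell/s^\ell$ and $(A_0,B_0,C_0)$.

Choose norms and $c>0$ such that $\|\mathbb I+tH\|\le1-ct$ for small $t\ge0$, and $\|e^{A_sh}\|\le1-ch$ on $[0,\bar T]$. In the norm $\|\zeta\|+\sqrt\epsilon\,\|x_s\|$,

$$
\|\Phi(h)\|\le\max\{1-c\epsilon h+O(\epsilon^{3/2}h),\ 1-ch+O(\epsilon^{1/2}h)\}.
$$

For small $\epsilon$, this is less than one on all of $(0,\bar T]$. □

**Proof of Proposition 2.** The sampled plant is minimal [5]. Write its transfer function as $\beta(z)/\alpha(z)$, with $\alpha$ monic of degree $n$. The hypothesis, applied to conjugate poles, shows that $\alpha$ has no root in $(-\infty,0]$. Solve

$$
\alpha c_0-\beta d_0=(z-\tfrac12)^{3n},\qquad \deg d_0<n .
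$$

Then $c_0$ is monic of degree $2n$. At each nonpositive root of $\beta$, we have $c_0=(z-\frac12)^{3n}/\alpha>0$. Thus $\beta$ does not vanish on the compact set $\{z\le0:c_0(z)\le0\}$.

For large $M$, the monic polynomial $c=c_0+M\beta^2$ is therefore positive on $(-\infty,0]$. With $d=d_0+M\alpha\beta$, the controller $d/c$ is strictly proper and gives the same characteristic polynomial.

Let $(A_d,B_d,C_c)$ be its observer canonical realization of order $2n$. The principal logarithm of $A_d$ is real. Set

$$
A_c=\frac1T\log A_d,\qquad B_c=\Bigl(\int_0^Te^{A_cs}ds\Bigr)^{-1}B_d .
$$

The inverse exists because the eigenvalues of $TA_c$ have imaginary parts in $(-\pi,\pi)$. All eigenvalues of $\Phi(T)$ equal $1/2$, and Lemma 1 applies. □

**Proof of Proposition 3.** With $\Lambda=e^h$, the sampled plant is

$$
\frac{\Lambda-1}{2}\cdot\frac{(7\Lambda+1)z-\Lambda(\Lambda+7)}{(z-\Lambda)(z-\Lambda^2)} .
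$$

*Lower bound.* Use (3) with $N=100$. For $0<h\le0.15$, we have $0<g<\nu<0.162$. Substitute $z=1+g\zeta$ in the characteristic polynomial and divide by $(1-\theta)g^2$. This gives $\nu\zeta^3+d_2\zeta^2+d_1\zeta+d_0$, where

$$
d_2=1-\nu(3+g)\in(0.487,1),\quad d_1=1+\tfrac52g+\nu(2+g)<1.76,\quad d_0=1+\tfrac g2<1.081 .
$$

Put $\epsilon=g/2$ and $\zeta=s/(1-\epsilon s)$, so that $z=(1+\epsilon s)/(1-\epsilon s)$. Clearing denominators gives $\sum_{k=0}^3p_ks^k$, with

$$
\begin{aligned}
p_0&=d_0, & p_1&=d_1-3\epsilon d_0>1,\\
p_2&=d_2-2\epsilon d_1+3\epsilon^2d_0>0.2,\quad & p_3&=\nu-\epsilon d_2+\epsilon^2d_1-\epsilon^3d_0\in(0,\nu).
\end{aligned}
$$

Since $p_0p_3<0.176<p_1p_2$, this cubic is Hurwitz. Hence $\Phi(h)$ is Schur.

*Upper bound.* Take $\Lambda=1.63$ and suppose that $\Phi(h)$ is Schur. Since $\Lambda+\Lambda^2=4.2869$, the trace excludes $n_c=1$.

For $n_c=2$, let $-\xi\in(-1,1)$ be the mean of the four eigenvalues $z_k$ of $\Phi(h)$. Then

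$$
\operatorname{tr}e^{A_ch}=-4\xi-4.2869<0 .
$$

The eigenvalues of $A_c$ are therefore nonreal. Those of $e^{A_ch}$ are conjugate, with real part $-2\xi-2.14345$.

Evaluate the characteristic polynomial at the sampled plant zero $z_0=\Lambda(\Lambda+7)/(7\Lambda+1)=1.13351\ldots$. Since $(z_0-\Lambda)(z_0-\Lambda^2)>0.869^2$,

$$
\prod_k(z_0-z_k)=(z_0-\Lambda)(z_0-\Lambda^2)\det(z_0\mathbb I-e^{A_ch})
\ge0.869^2(z_0+2\xi+2.14345)^2 .
$$

The arithmetic–geometric mean inequality, applied to the numbers $|z_0-z_k|^2$, bounds the left side by $(z_0^2+2\xi z_0+1)^2$. Thus

$$
z_0^2+2\xi z_0+1\ge0.869\,(z_0+2\xi+2.14345).
$$

At $\xi=1$, the left side is below $4.56$ and the right side exceeds $4.58$. At $\xi=-1$, the left side is below $0.02$ and the right side exceeds $1.1$. Both sides are affine in $\xi$, so the inequality fails on all of $[-1,1]$. Hence $\ln1.63$ is not admissible. □
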